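# The spectral gap of Jovanovski and Madras's Gibbs sampler, up to a universal constant, for all depths, shapes and data

Claude

*Autonomous unpublished manuscript*

**Résumé.** — Une formule explicite donne, à un facteur universel près, le trou spectral de l'échantillonneur de Gibbs du modèle gamma hiérarchique de Jovanovski et Madras, pour toute profondeur $m\ge 2$ et pour tous les paramètres et données strictement positifs. On en déduit des bornes sur la distance à la stationnarité.

**Abstract.** — An explicit formula determines, up to a universal constant factor, the spectral gap of the odd–even Gibbs sampler for the hierarchical gamma model of Jovanovski and Madras. It holds at every depth $m\ge 2$, for all positive shape parameters and all positive data. It yields total variation bounds whose exponent is optimal up to a universal factor. Hobert and Khare (2015) had obtained an upper bound at depth three, under restrictions on the parameters. The universal constant is not computed in general, but at depth three the gap is located within a factor of 30. The main tool is a comparison with a Poincaré inequality, valid for gamma models on bipartite graphs with a constant that depends only on the maximum degree.

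## 1. Introduction

The Markov chains studied here arise from a Bayesian model with $m\ge2$ latent levels, considered by Jovanovski and Madras [11]. Let $a_1,\dots,a_{m+1}$ and $u_{m+1}$ be positive constants. For $j=m+1,m,\dots,1$ in turn, draw $u_{j-1}$ from the gamma distribution with shape $a_j$ and rate $u_j$. Once $u_0>0$ has been observed, the posterior density on $\mathbb R_+^m$ is

$$
\pi(u_1,\dots,u_m)\propto\prod_{j=1}^m u_j^{\alpha_j-1}\exp\Big(-\sum_{i=1}^{m+1}u_{i-1}u_i\Big),\qquad \alpha_j=a_j+a_{j+1}. \tag{1.1}
$$

The full conditional of $u_j$ is $\mathrm{Gamma}(\alpha_j,u_{j-1}+u_{j+1})$. One step of the sampler updates all the odd coordinates and then all the even ones. The even coordinates form a reversible Markov chain, with transition function $P$ and invariant law $\Pi$. Let $\rho$ be the norm of $P$ on the mean-zero functions in $L^2(\Pi)$. This is the exact geometric rate of convergence in total variation, and the problem is to express the relaxation time $1/(1-\rho)$ in terms of the parameters.

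Jovanovski and Madras bounded the distance to stationarity for $m=3$ and $m=4$, assuming that certain sums of shapes exceed one. Their method needs stricter conditions at larger depths. Hobert and Khare [10] (hereafter H&K) found a much simpler bound for $m=3$, which can be far sharper. It decays like $\lambda_G^n$, where $\lambda_G$ is an expectation recalled in Section 4. It requires $a_1+a_2\ge1$, $a_3+a_4\ge1$, $a_1+a_4>1$ and $\lambda_G<1$. H&K left open whether their analysis extends to the deeper chains.

Several later results are relevant, but they do not evaluate $\rho$ for (1.1). Salez [19] showed that, for finite monotone chains, test functions of the kind used by H&K give the exact rate after optimization. Caputo, Labbé and Lacoin [7] computed the gap of the Gibbs sampler for a random walk bridge with identically distributed log-concave steps. The law (1.1) is also a bridge, but its steps are not identically distributed, even when the $a_i$ are equal. The bounds of Ascolani, Lavenant and Zanella [3] in terms of the condition number need a strongly convex potential with bounded Hessian. In logarithmic coordinates, the potential of (1.1) is convex but has neither property.

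Our result is as follows. Let $\psi$ be the digamma function. There is a unique $\vartheta$ for which the numbers $b_i=a_i+(-1)^i\vartheta$ are all positive and satisfy

$$
\sum_{i=1}^{m+1}(-1)^i\psi(b_i)=(-1)^{m+1}\log u_{m+1}-\log u_0 . \tag{1.2}
$$

Indeed, the left-hand side increases from $-\infty$ to $\infty$ over the admissible interval of $\vartheta$. For $1\le j\le m$, put

$$
\mu_j=\min\{\alpha_j,\alpha_j^2\},\qquad d_j=\min\Big\{\sum_{i\le j}\psi'(b_i),\ \sum_{i>j}\psi'(b_i)\Big\},
$$

and define

$$
H=\max_{r>0}\ r\sum_{j:\,d_j\ge r}\mu_j . \tag{1.3}
$$

The maximum is attained at one of the $d_j$. We prove in Theorem 3.5 that

$$
\frac HC\le\frac1{1-\rho}\le CH, \tag{1.4}
$$

where $C$ does not depend on the depth, the shapes or the data. Moreover, for an explicit starting point $x^*$, and with $D=\max_j d_j/\min_j d_j$,

$$
\|P^n(x^*,\cdot)-\Pi\|_{\rm TV}\le (2D)^C\sqrt{mH}\;e^{-n/(CH)},\qquad n\ge1. \tag{1.5}
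$$

For instance, up to universal factors, the relaxation time is

- $m^2$, whatever the data, if $a_i=i$ (the shapes in H&K's numerical example);
- $1$, whatever the depth and the data, if $a_i=2^i$;
- $\big(m+a\,|\log(u_{m+1}/u_0)|\big)^2$, if $m$ is odd and all $a_i$ equal $a\in(0,1]$.

One limitation should be kept in mind. We do not compute $C$, so (1.4) and (1.5) give orders of magnitude and not numerical burn-in times. For the chain studied by H&K, we also prove a version with numerical constants, again for all parameters.

Section 2 bounds the relaxation time of a general class of gamma samplers by a Poincaré constant. Section 3 estimates this constant for (1.1), proves the matching lower bound, and derives Wasserstein and total variation bounds. Section 4 returns to depth three and compares the outcome with the bound of H&K.

## 2. A bound on the relaxation time for gamma models on bipartite graphs

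Take a finite bipartite graph with non-empty vertex classes $\Lambda$ and $\Lambda'$, and degrees at most $\Delta$, where $\Delta\ge1$. The index $e$ ranges over the edges $\{j,k\}$ and the singletons $\{j\}$. Given $\alpha_j>0$ and $w_e\ge0$, set

$$
y_e=w_e\prod_{j\in e}u_j,\qquad Y_j=\sum_{e\ni j}y_e .
$$

Assume that $\prod_j u_j^{\alpha_j-1}\exp(-\sum_e y_e)$ is integrable, and normalize it to a probability density. The density (1.1) corresponds to a path with unit edge weights, $w_{\{1\}}=u_0$, $w_{\{m\}}=u_{m+1}$, and all other singleton weights zero.

We work with $t_j=\log u_j$, and write $\partial_j=\partial/\partial t_j$ and $\|f\|^2=Ef^2$. The vector $t$ has the log-concave density $e^{-V}$, where $V=\sum_e y_e-\sum_j\alpha_jt_j+\text{const}$. Let $G_\alpha$ denote a $\mathrm{Gamma}(\alpha,1)$ variable. Given the other coordinates, $Y_j$ has the law of $G_{\alpha_j}$. So $t_j$ is conditionally a translate of $\log G_{\alpha_j}$, with variance $\psi'(\alpha_j)$.

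The coordinates in one class are conditionally independent given the other class. The rate $\rho$ of the two-block sampler is the squared maximal correlation between the blocks [14]. Thus

$$
\frac1{1-\rho}=\sup_h\frac{\operatorname{Var}h}{E\operatorname{Var}(h\mid t_\Lambda)}, \tag{2.1}
$$

where $h$ runs over non-constant square-integrable functions of $t_{\Lambda'}$. The same formula holds with the classes exchanged.

Put $\beta_j=\min\{1,\alpha_j\}$ and $\mu_j=\alpha_j\beta_j$. As $\alpha$ grows, $\alpha^2\psi'(\alpha)=\sum_{n\ge0}\alpha^2/(\alpha+n)^2$ increases from 1, while $\alpha\psi'(\alpha)=\int_0^\infty\frac{s/\alpha}{1-e^{-s/\alpha}}e^{-s}ds$ decreases to 1. Hence

$$
1\le\mu_j\psi'(\alpha_j)\le\pi^2/6 . \tag{2.2}
$$

Let $K$ be the best constant in the Poincaré inequality

$$
\operatorname{Var}f\le K\sum_j\mu_j^{-1}\|\partial_jf\|^2 ,
$$

and let $K_\Lambda$ be the best constant for functions of $t_\Lambda$ alone. Taking $f=t_j$ and using (2.2) shows that $1\le K_\Lambda\le K$.

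**Theorem 2.1.** — *For every model of the above form,*

$$
\frac1{1-\rho}\le1+2\Delta^2(\Delta+2)\big(1+\sqrt K\big)^2 . \tag{2.3}
$$

*If $\alpha_j\ge1$ for all $j\in\Lambda$, or if $\Lambda$ is a single vertex, then, regardless of the degrees,*

$$
\frac1{1-\rho}\le\big(1+\sqrt{K_\Lambda}\big)^2 . \tag{2.4}
$$

*Remark* 2.2. — Let $\Gamma$ be the largest eigenvalue of the covariance matrix of $(\sqrt{\mu_j}\,t_j)_j$. It is at most the sum of the corresponding eigenvalues for the two blocks, so linear functions in (2.1) give $1/(1-\rho)\ge\Gamma/4$. The Kannan–Lovász–Simonovits inequality says that the Poincaré constant of a log-concave law is at most a universal multiple of the largest eigenvalue of its covariance. A proof appears in the recent preprint [5]. Combined with (2.3), it gives $1/(1-\rho)\le C\Delta^3\Gamma$ on every bipartite graph. Nothing else in this paper relies on [5].

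The proof uses three existing ideas. The first is to bound a spectral gap by writing mean-zero functions as divergences, as Kook and Vempala [13] do for hit-and-run. The second is to transfer a Poincaré inequality by smoothing and the Cramér–Rao inequality, as in Andrieu and Power [1]. The third is the projection argument of Anshu, Arad and Vidick [2].

The particular difficulty here comes from small shapes. The variable $\log G_\alpha$ has Fisher information $\alpha$, which is much larger than its inverse variance when $\alpha$ is small. We get around this by smoothing in one direction only.

**Lemma 2.3.** — *Fix a vertex $j$ and a bounded continuous $f$. With $\mathbf e_j$ the $j$th coordinate vector, let*

$$
\tilde f(t)=\int_0^\infty\alpha_je^{-\alpha_js}f(t-s\mathbf e_j)\,ds,\qquad Q_jf=f-E[f\mid t_l,\ l\ne j].
$$

*Then $\partial_j\tilde f=\alpha_j(f-\tilde f)$ and $\|f-\tilde f\|\le\|Q_jf\|$.*

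*Proof.* — Freeze the other coordinates and write $\alpha=\alpha_j$. Then $\tilde f(\tau)=\int_{-\infty}^\tau\alpha e^{-\alpha(\tau-s)}f(s)\,ds$, and differentiation gives the first claim.

The variable $\log G_\alpha$ has the law of $\log G_{\alpha+1}-G_1/\alpha$, with independent terms. So we may write $t_j=\tau-G_1/\alpha$ with $\tau$ independent of $G_1$, and then $E[f\mid\tau]=\tilde f(\tau)$. Since $f^2-(f-\tilde f)^2=\tilde f^2+(\tilde f^2)'/\alpha$,

$$
E\big[f^2-(f-\tilde f)^2\,\big|\,\tau\big]=\int_{-\infty}^\tau\frac d{ds}\Big(e^{-\alpha(\tau-s)}\tilde f(s)^2\Big)ds=\tilde f(\tau)^2 .
$$

Therefore $E[(f-\tilde f)^2\mid\tau]=\operatorname{Var}(f\mid\tau)$. Its mean over $\tau$ is at most the conditional variance of $f$ given the frozen coordinates. Averaging over those coordinates finishes the proof. □

*Proof of Theorem 2.1.* — **Step 1: divergences.** The adjoint of $\partial_j$ is $\partial_j^*v=-\partial_jv+(Y_j-\alpha_j)v$. For $\varphi\in C_c^\infty$, put

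$$
v_j=\partial_j\varphi/\mu_j,\qquad g=\sum_j\partial_j^*v_j .
$$

These functions $g$ are dense among the mean-zero square-integrable functions (apply [8, Lemma 3] after rescaling the coordinates). Hence $\operatorname{Var}f$ is the supremum of $(E[fg])^2$ over those with $\|g\|=1$. Fix such a $g$.

Two integrations by parts give Bochner's identity,

$$
\sum_{j,l}\frac{\|\partial_j\partial_l\varphi\|^2}{\mu_j\mu_l}+E\langle\nabla^2V\,v,v\rangle=1.
$$

In particular,

$$
\sum_j\|\partial_jv_j\|^2+\sum_eE\Big[y_e\Big(\sum_{l\in e}v_l\Big)^2\Big]\le1 . \tag{2.5}
$$

Next,

$$
\sum_j\mu_j\|v_j\|^2=E[\varphi g]\le(\operatorname{Var}\varphi)^{1/2}\le\Big(K\sum_j\mu_j\|v_j\|^2\Big)^{1/2},
$$

so $\sum_j\mu_j\|v_j\|^2\le K$. Integration by parts also gives $E[Y_jv_j^2]=\alpha_j\|v_j\|^2+2E[v_j\partial_jv_j]$. Multiply this by $\beta_j$ and sum. Since $\beta_j^2\le\mu_j$, Cauchy–Schwarz and (2.5) give

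$$
\sum_j\beta_jE[Y_jv_j^2]\le K+2\sqrt K . \tag{2.6}
$$

Set $\beta_e=\max\{\beta_j,\beta_k\}$ for an edge $e=\{j,k\}$, and $\beta_e=1$ for a singleton. Whenever $j\in e$,

$$
\beta_ev_j^2\le2\Big(\sum_{l\in e}v_l\Big)^2+2\sum_{l\in e}\beta_lv_l^2 .
$$

This is immediate unless $e=\{j,k\}$ and $\beta_k>\beta_j$, in which case it follows from $v_j=(v_j+v_k)-v_k$.

Let $W_j=\sum_{e\ni j}\beta_eE[y_ev_j^2]$. Each $e$ contains at most one vertex of $\Lambda$. So (2.5) and (2.6) yield

$$
\sum_{j\in\Lambda}\Big(\tfrac12\|\partial_jv_j\|^2+W_j\Big)\le2\big(1+\sqrt K\big)^2 . \tag{2.7}
$$

**Step 2: functions of one block.** Let $f$ be a bounded continuous function of $t_\Lambda$. We claim that, for $j\in\Lambda$,

$$
\big(E[f\,\partial_j^*v_j]\big)^2\le(\Delta+2)\,\|Q_jf\|^2\Big(\tfrac12\|\partial_jv_j\|^2+W_j\Big). \tag{2.8}
$$

Suppose first that $\alpha_j\ge1$. We may replace $f$ by $Q_jf$ on the left of (2.8). The claim then follows from

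$$
\|\partial_j^*v_j\|^2=\|\partial_jv_j\|^2+E[Y_jv_j^2]=\|\partial_jv_j\|^2+W_j.
$$

Now suppose that $\alpha_j<1$, and put $\hat f=f-\tilde f$. By Lemma 2.3,

$$
E[f\,\partial_j^*v_j]=E[\hat f\,\partial_j^*v_j]+E[v_j\,\partial_j\tilde f]=E\big[\hat f\,(Y_jv_j-\partial_jv_j)\big]. \tag{2.9}
$$

Let $Z$ be the sum of the $y_e$ with $e\ni j$ and $\beta_e=1$. Since $Z\le Y_j$ and $\partial_jZ=Z$, integration by parts gives

$$
E[Z^2v_j^2]\le E[Y_jZv_j^2]=(1+\alpha_j)E[Zv_j^2]+2E[Zv_j\partial_jv_j].
$$

Consequently,

$$
\|Zv_j-\partial_jv_j\|^2\le2\Big(\tfrac12\|\partial_jv_j\|^2+E[Zv_j^2]\Big). \tag{2.10}
$$

The rest of $Y_j$ comes from at most $\Delta$ edges $e=\{j,k\}$ with $\beta_e<1$. For each of them, $\alpha_k\le\beta_e$. The key observation is that $\hat f$ does not depend on $t_k$, so that

$$
E[\hat f^2y_e]\le E[\hat f^2Y_k]=\alpha_k\|\hat f\|^2.
$$

Cauchy–Schwarz with weight $y_e$ now gives

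$$
\big|E[\hat f\,y_ev_j]\big|\le\|\hat f\|\,\big(\beta_eE[y_ev_j^2]\big)^{1/2}. \tag{2.11}
$$

By (2.10) and (2.11), the absolute value of (2.9) is at most

$$
\|\hat f\|\Big[\sqrt2\Big(\tfrac12\|\partial_jv_j\|^2+E[Zv_j^2]\Big)^{1/2}+\sqrt\Delta\,\big(W_j-E[Zv_j^2]\big)^{1/2}\Big].
$$

Since $\|\hat f\|\le\|Q_jf\|$, another application of Cauchy–Schwarz proves (2.8).

For $k\in\Lambda'$ we have $E[f\,\partial_k^*v_k]=0$. Summing over $j\in\Lambda$, and using (2.7), (2.8) and the supremum over $g$, we obtain

$$
\operatorname{Var}f\le2(\Delta+2)\big(1+\sqrt K\big)^2\sum_{j\in\Lambda}\|Q_jf\|^2 . \tag{2.12}
$$

By density, this holds for every square-integrable function of $t_\Lambda$.

**Step 3: from single sites to blocks.** Let $h$ be a square-integrable function of $t_{\Lambda'}$, and enumerate $\Lambda'=\{k_1,\dots,k_N\}$. Put $h_0=h$ and $h_i=(I-Q_{k_i})h_{i-1}$. Then $f:=h_N=E[h\mid t_\Lambda]$. The $Q_k$ are orthogonal projections, so

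$$
\sum_i\|h_{i-1}-h_i\|^2=\|h\|^2-\|f\|^2=E\operatorname{Var}(h\mid t_\Lambda).
$$

Fix $j\in\Lambda$, and note that $Q_jh_0=0$. If $k_i$ is not adjacent to $j$, then $Q_{k_i}$ and $Q_j$ commute, and $\|Q_jh_i\|\le\|Q_jh_{i-1}\|$. Otherwise we use $\|Q_jh_i\|\le\|Q_jh_{i-1}\|+\|h_{i-1}-h_i\|$. Hence $\|Q_jf\|\le\sum_{i:\,k_i\sim j}\|h_{i-1}-h_i\|$, and

$$
\sum_{j\in\Lambda}\|Q_jf\|^2\le\Delta^2\,E\operatorname{Var}(h\mid t_\Lambda).
$$

Since $\operatorname{Var}h=\operatorname{Var}f+E\operatorname{Var}(h\mid t_\Lambda)$, inequality (2.3) follows from (2.1) and (2.12).

**Step 4: proof of (2.4).** Suppose that $\alpha_j\ge1$ on $\Lambda$. The marginal density $e^{-V_\Lambda}$ of $t_\Lambda$ is smooth and log-concave. Writing $\bar Y_j=E[Y_j\mid t_\Lambda]$, we have

$$
\partial_jV_\Lambda=\bar Y_j-\alpha_j,\qquad 0\le\nabla^2V_\Lambda=\operatorname{diag}(\bar Y_j)-\operatorname{Cov}\big((Y_j)_{j\in\Lambda}\mid t_\Lambda\big).
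$$

Repeat the beginning of Step 1 for this marginal. Now $\varphi$ is a function of $t_\Lambda$, and

$$
g=\sum_{j\in\Lambda}\big(\partial_j^*v_j-v_j(Y_j-\bar Y_j)\big),\qquad \|g\|=1.
$$

Bochner's identity still gives $\sum_j\|\partial_jv_j\|^2\le1$, so (2.6) holds with $K_\Lambda$ in place of $K$ and with $\beta_j=1$.

If $h$ is a function of $t_{\Lambda'}$, then $E[h\,\partial_j^*v_j]=0$ for $j\in\Lambda$. Cauchy–Schwarz and the matrix inequality above then give

$$
(E[hg])^2\le E\operatorname{Var}(h\mid t_\Lambda)\sum_{j\in\Lambda}E[Y_jv_j^2]\le\big(K_\Lambda+2\sqrt{K_\Lambda}\big)E\operatorname{Var}(h\mid t_\Lambda).
$$

The supremum of the left-hand side over $g$ is $\operatorname{Var}E[h\mid t_\Lambda]$, and (2.4) follows.

It remains to treat $\Lambda=\{j\}$ with $\alpha_j<1$, where $\mu_j=\alpha_j^2$. For a bounded continuous $f(t_j)$, Lemma 2.3 gives

$$
(\operatorname{Var}f)^{1/2}\le\|f-\tilde f\|+\frac{\sqrt{K_\Lambda}}{\alpha_j}\|\partial_j\tilde f\|\le\big(1+\sqrt{K_\Lambda}\big)\|Q_jf\| .
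$$

Now apply (2.1) with the classes exchanged. □

## 3. Analysis of Jovanovski and Madras's chains

We return to (1.1), and let $\Lambda$ be the set of even sites. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

The first task is to write the posterior as a centered random walk bridge. Define $u_0^*=u_0$ and $u_{i-1}^*u_i^*=e^{\psi(b_i)}$ for $1\le i\le m+1$. Equation (1.2) says exactly that $u^*_{m+1}=u_{m+1}$. The starting point in (1.5) is $x^*=(u_j^*)_{j\in\Lambda}$.

Put $\phi_j=(-1)^j\log(u_j/u_j^*)$. Then $\phi_0=\phi_{m+1}=0$ and

$$
\phi_i-\phi_{i-1}=(-1)^i\big(\log(u_{i-1}u_i)-\psi(b_i)\big).
$$

Because $b_j+b_{j+1}=\alpha_j$, the density of $(\log u_j)_j$ is proportional to $\prod_i(u_{i-1}u_i)^{b_i}e^{-u_{i-1}u_i}$. Introduce the independent variables

$$
\eta_i=(-1)^i\big(\log G_{b_i}-\psi(b_i)\big),\qquad1\le i\le m+1 .
$$

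They are centered and log-concave, with variances $\sigma_i^2=\psi'(b_i)$. Let $S=\sum_i\eta_i$ and $R=\operatorname{Var}S$. Write $\nu$ for the law of $\eta$, and $\nu_0$ for its law given $S=0$. Then $(\phi_j)_j$ is distributed as $(\eta_1+\dots+\eta_j)_j$ under $\nu_0$.

We shall use the following known facts.

**(F1)** A centered log-concave variable with variance $\sigma^2$ has fourth moment at most $C\sigma^4$. Its density is at most $1/\sigma$ everywhere, and at least $c_0/\sigma$ on $[-c_0\sigma,c_0\sigma]$, with $c_0>0$ universal. A log-concave pair with uncorrelated components of variances $\sigma^2$ and $\tilde\sigma^2$ has density at most $C/(\sigma\tilde\sigma)$. See [15, Section 5].

**(F2)** A log-concave law on $\mathbb R$ with variance $\sigma^2$ has Poincaré constant at most $12\sigma^2$ [6].

**(F3)** If a log-concave law on a Euclidean space satisfies $E|f-Ef|\le A$ for every 1-Lipschitz $f$, then its Poincaré constant is at most $CA^2$ [17].

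**(F4)** For independent log-concave variables and a coordinatewise increasing $\Phi$, the function $s\mapsto E[\Phi(\eta)\mid S=s]$ is non-decreasing [9].

**(F5)** For finite sequences, Hardy's inequality [16] states that

$$
\sum_i\sigma_i^2\Big(\sum_{j\ge i}g_j\Big)^2\le4\max_l\Big\{\sum_{i\le l}\sigma_i^2\sum_{j\ge l}\mu_j\Big\}\sum_j\frac{g_j^2}{\mu_j}.
$$

Call $j$ a *left* site if $\sum_{i\le j}\sigma_i^2\le R/2$, and then set $A_j=\{1,\dots,j\}$. Otherwise call it a *right* site, and set $A_j=\{j+1,\dots,m+1\}$. The sum $U_j=\sum_{i\in A_j}\eta_i$ has variance $d_j\le R/2$ under $\nu$. Under $\nu_0$, we identify $\phi_j$ with $U_j$ at left sites and with $-U_j$ at right sites.

The law of $(\eta_i)_{i\in A_j}$ under $\nu_0$ has density $L_j=p_{S-U_j}(-U_j)/p_S(0)$ relative to its law under $\nu$. Here $p_X$ denotes the density of $X$ under $\nu$. Since $R/2\le\operatorname{Var}(S-U_j)\le R$, fact (F1) gives

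$$
L_j\le C\ \text{ everywhere},\qquad L_j\ge c_0\ \text{ on }\big\{|U_j|\le c_0\sqrt{d_j}\big\}. \tag{3.1}
$$

We can now estimate the Poincaré constant. Transferring concentration from a product law to its conditioned version is the approach that Barthe and Milman [4] took for conservative spin systems. Here the transfer is made by a monotone coupling, which allows arbitrarily unequal variances.

**Proposition 3.1.** — *For the density (1.1), $K\le CH$.*

*Proof.* — Signs and translations of coordinates do not affect $K$. So $K$ is the Poincaré constant of the log-concave vector $U=(U_1,\dots,U_m)$ under $\nu_0$, for the norm $|z|_\mu^2=\sum_j\mu_jz_j^2$. Let $f$ be 1-Lipschitz for this norm, so that $\sum_j(\partial_jf)^2/\mu_j\le1$ almost everywhere.

First consider the product law $\nu$. By (F2) and tensorization,

$$
\operatorname{Var}_\nu f(U)\le12\,E_\nu\sum_i\sigma_i^2\Big(\sum_{j:\,i\in A_j}\partial_jf(U)\Big)^2\le48H . \tag{3.2}
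$$

For the second inequality, note that the left and right sites involve disjoint sets of increments, and apply (F5) to each side, reversing the order on the right. On either side, the maximum in (F5) is at most $H$ by (1.3).

Let $\nu_+$ be $\nu$ conditioned on $S>0$. By (F1), $\nu_+\le C\nu$ and $E_\nu[S;S>0]\ge c\sqrt R$. By (F4) and Strassen's theorem [20], there is a coupling of $\eta\sim\nu_+$ and $\eta'\sim\nu_0$ with $\eta\ge\eta'$ coordinatewise. Put $\delta_j=U_j(\eta)-U_j(\eta')\ge0$.

The function $q_j(s)=E_\nu[U_j\mid S=s]-E_\nu[U_j\mid S=0]$ is non-decreasing and vanishes at zero. Moreover, $E_\nu[Sq_j(S)]=\operatorname{Cov}_\nu(S,U_j)=d_j$. Chebyshev's association inequality on $\{S>0\}$, together with $sq_j(s)\ge0$, gives

$$
E\delta_j=E_\nu[q_j(S)\mid S>0]\le\frac{E_\nu[Sq_j(S);\,S>0]}{E_\nu[S;\,S>0]}\le\frac{Cd_j}{\sqrt R}.
$$

Also $E\delta_j^4\le Cd_j^2$, by (F1), (3.1) and $\nu_+\le C\nu$. Hölder's inequality now yields

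$$
E\delta_j^2\le(E\delta_j)^{2/3}(E\delta_j^4)^{1/3}\le Cd_j^{4/3}R^{-1/3}.
$$

On the other hand, by (1.3),

$$
\sum_j\mu_jd_j^{4/3}=\frac43\int_0^Rr^{1/3}\sum_{j:\,d_j\ge r}\mu_j\,dr\le\frac43H\int_0^Rr^{-2/3}dr=4HR^{1/3}.
$$

Hence $E|\delta|_\mu^2\le CH$. Combining this with (3.2), we find

$$
E_{\nu_0}\big|f(U)-E_\nu f(U)\big|\le E_{\nu_+}\big|f(U)-E_\nu f(U)\big|+E|\delta|_\mu\le C\sqrt H .
$$

Centering at the $\nu_0$-mean instead costs at most a factor of two, and (F3) completes the proof. □

The matching lower bound comes from a linear test function.

**Proposition 3.2.** — *We have $1/(1-\rho)\ge cH$.*

*Proof.* — Choose $r$ attaining the maximum in (1.3). There is a set $I\subset\{j:d_j\ge r\}$ of sites of one parity with $M:=\sum_{j\in I}\mu_j\ge H/(2r)$. Let $\ell=\sum_{j\in I}\mu_j\phi_j$. By (2.2), its conditional variance given the other block is

$$
\sum_{j\in I}\mu_j^2\psi'(\alpha_j)\le2M.
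$$

In terms of increments, $\ell=\sum_i\gamma_i\eta_i$, where $\gamma_i=M$ for $i\le\min I$ and $\gamma_i=0$ for $i>\max I$. Over each of these two ranges, the $\sigma_i^2$ sum to at least $r$. Choose $\gamma$ so that $\tilde\ell=\ell-\gamma S$ is uncorrelated with $S$ under $\nu$. Then

$$
\tilde\sigma^2:=\operatorname{Var}_\nu\tilde\ell\ge r\big((M-\gamma)^2+\gamma^2\big)\ge rM^2/2 .
$$

By (F1), the joint density of $(\tilde\ell,S)$ is at most $C/(\tilde\sigma\sqrt R)$, while $p_S(0)\ge c_0/\sqrt R$. So, under $\nu_0$, the variable $\ell=\tilde\ell$ has density at most $C/\tilde\sigma$. This forces its variance to be at least $c\tilde\sigma^2\ge crM^2$. Now (2.1) gives $1/(1-\rho)\ge crM\ge cH$. □

To pass from $\rho$ to the distance to stationarity, we use the monotone coupling of [10, 11], followed by a one-shot comparison as in [11]. Let $d_W$ be the $L^1$-Wasserstein distance for the metric

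$$
\mathsf d(x,x')=\sum_{j\in\Lambda}\frac{|\log x_j-\log x_j'|}{\sqrt{\psi'(\alpha_j)}}
$$

on $\mathbb R_+^\Lambda$. Put $F(x)=\sum_{j\in\Lambda}\log x_j/\sqrt{\psi'(\alpha_j)}$. For the coordinatewise order, define

$$
p_+(x)=\Pi\{x':x'\ge x\},\qquad p_-(x)=\Pi\{x':x'\le x\}.
$$

Both probabilities are positive.

**Proposition 3.3.** — *For $x\in\mathbb R_+^\Lambda$ and $n\ge1$, both $d_W(P^n(x,\cdot),\Pi)$ and $\|P^n(x,\cdot)-\Pi\|_{\rm TV}$ are at most*

$$
\big(p_+(x)^{-1/2}+p_-(x)^{-1/2}\big)\,(\operatorname{Var}_\Pi F)^{1/2}\,\rho^n . \tag{3.3}
$$

*Moreover, $\operatorname{Var}_\Pi F\le m/(1-\rho)$.*

*Proof.* — The density of $\Pi$ is a product of functions of one variable and of factors $(u_{k-1}+u_{k+1})^{-\alpha_k}$. It is therefore log-supermodular, and increasing events are positively correlated under $\Pi$ [12].

Let $\Pi_+$ and $\Pi_-$ be $\Pi$ conditioned on $\{x'\ge x\}$ and $\{x'\le x\}$. Then $\Pi$ lies stochastically between them. So we can choose $X_0^\pm\sim\Pi_\pm$, $X_0=x$ and $X_0'\sim\Pi$, with both $X_0$ and $X_0'$ between $X_0^-$ and $X_0^+$.

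Run the four chains with the same gamma variables, using the updates $u_j\leftarrow G_{\alpha_j}/(u_{j-1}+u_{j+1})$. Each half-step reverses the order, so each full step preserves it. Thus

$$
E\,\mathsf d(X_n,X_n')\le\Pi_+(P^nF)-\Pi_-(P^nF).
$$

The densities $d\Pi_\pm/d\Pi$ have norms $p_\pm(x)^{-1/2}$ in $L^2(\Pi)$. By Cauchy–Schwarz, the right-hand side is at most (3.3). This proves the Wasserstein bound.

For total variation, condition on the odd coordinates used by $X$ and $X'$ at step $n$. Each of $\log X_n$ and $\log X_n'$ then has independent coordinates, which are translates of the $\log G_{\alpha_j}$. The translations differ by $\log X_{n,j}-\log X'_{n,j}$, which is determined by the conditioning. A unimodal density $p$ is within total variation distance $|s|\sup p$ of its translate by $s$, and here $\sup p\le\psi'(\alpha_j)^{-1/2}$ by (F1). Summing over $j$ and averaging gives $\|P^n(x,\cdot)-\Pi\|_{\rm TV}\le E\,\mathsf d(X_n,X_n')$.

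Finally, the conditional variance of $F$ given the odd block is $|\Lambda|\le m$. The last claim therefore follows from (2.1). □

**Proposition 3.4.** — *With $D=\max_jd_j/\min_jd_j$, we have $p_\pm(x^*)\ge(2D)^{-C}$.*

*Proof.* — Let $c_1=c_0/3$ and $\varepsilon=c_1^2/2$. Divide the even sites into at most $C(1+\log D)$ groups, so that each group lies on one side and its values $d_j$ differ by a factor of at most $1+\varepsilon$.

Fix a group. Let $k$ and $l$ be its sites with the smallest and largest $d_j$, and put $r=d_k$. Under $\nu$, the differences $U_j-U_k$ within the group are partial sums of independent centered variables. They are independent of $U_k$ and have variance at most $\varepsilon r$. By (F1) and Kolmogorov's maximal inequality, the event

$$
\Big\{c_1\sqrt r\le U_k\le2c_1\sqrt r,\quad |U_j-U_k|\le c_1\sqrt r\ \text{ throughout the group}\Big\}
$$

has $\nu$-probability at least $c_0c_1/2$. It depends only on $(\eta_i)_{i\in A_l}$, and it implies $0\le U_j\le c_0\sqrt r$ throughout the group. By (3.1), its $\nu_0$-probability is at least $c$.

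The same argument applies to $-U$. So each of the events "$\phi_j\ge0$ throughout the group" and "$\phi_j\le0$ throughout the group" has probability at least $c$. For even $j$ we have $\phi_j=\log(u_j/u_j^*)$. Positive correlation under $\Pi$ therefore allows us to multiply these bounds over the groups. □

Our main result combines the preceding estimates.

**Theorem 3.5.** — *There is a universal constant $C$ such that the following statements hold for all $m\ge2$ and all $a_1,\dots,a_{m+1},u_0,u_{m+1}>0$.*

*(i) The relaxation time satisfies $H/C\le1/(1-\rho)\le CH$.*

*(ii) For every $x\in\mathbb R_+^\Lambda$ and $n\ge1$,*

$$
\|P^n(x,\cdot)-\Pi\|_{\rm TV}\le C\sqrt{mH}\,\big(p_+(x)^{-1/2}+p_-(x)^{-1/2}\big)\,e^{-n/(CH)},
$$

*and (1.5) holds for $x=x^*$. The same bounds hold for $d_W$.*

*(iii) If $\|P^n(x,\cdot)-\Pi\|_{\rm TV}\le M(x)\lambda^n$ for all $x$ and $n\ge1$, with $M$ finite and $\lambda>0$, then $\lambda\ge\rho\ge1-C/H$.*

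*Proof.* — Since $\Delta\le2$ and $K\ge1$, inequality (2.3) gives $1/(1-\rho)\le129K$. Part (i) follows from Propositions 3.1 and 3.2. Part (ii) then follows from Propositions 3.3 and 3.4.

For (iii), the inequality $\lambda\ge\rho$ is standard for reversible chains [18], and we recall the argument. We may take $M$ to be the smallest admissible function, which is measurable. If $f$ is bounded and supported on a set where $M$ is bounded, then $\operatorname{Cov}_\Pi(f,P^nf)=O(\lambda^n)$. So the spectral measure of $f-\Pi f$ is carried by $[-\lambda,\lambda]$. Such $f$ are dense in $L^2(\Pi)$, and hence $\rho\le\lambda$. □

*Remark* 3.6. — The three examples in the Introduction can be checked directly. We write $\asymp$ for equality up to universal factors.

Suppose that $a_i=i$. Then $-2<\vartheta<1$, so $b_i\asymp i$ for $i\ge3$, while $b_1+b_2=3$. Hence $d_j\le C\log((m+1)/j)$ for all $j$, and $H\le\sum_j\mu_jd_j\le Cm^2$. Conversely, $\psi'(b_i)\ge1/(m+3)$ gives $d_j\ge c$ for $m/3\le j\le2m/3$. So $H\asymp m^2$.

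Suppose that $a_i=2^i$. Then $b_i\ge2^{i-1}$ for $i\ge3$, while $b_1+b_2=6$. Hence $d_j\le C2^{-j}$ for all $j$. Since $\mu_j=3\cdot2^j$, we get $H\le C$.

Suppose that $m$ is odd and all $a_i$ equal $a\le1$. Put $L=|\log(u_{m+1}/u_0)|$ and $b=a-|\vartheta|$. Equation (1.2) becomes $\psi(2a-b)-\psi(b)=2L/(m+1)$. Since $\psi(s)=-1/s+O(1)$ on $(0,2]$, it follows that $1/b\asymp1/a+L/m$. Two consecutive increments have total variance $\asymp b^{-2}$, and $\mu_j\asymp a^2$. So $H\asymp m^2a^2/b^2\asymp(m+aL)^2$.

## 4. A comparison to the bound of Hobert and Khare

Let $m=3$, and write $z_0=u_0$ and $z_4=u_4$, as in [10]. The even chain is univariate, and $\Pi$ has density proportional to

$$
x^{a_2+a_3-1}(z_0+x)^{-(a_1+a_2)}(z_4+x)^{-(a_3+a_4)} .
$$

In this case all the constants can be made numerical. Let $X\sim\Pi$, and define

$$
T=\frac{\operatorname{Var}(\log X)}{\psi'(a_2+a_3)},\qquad p(x)=\Pr(X\le x).
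$$

Both quantities involve only one-dimensional integrals.

**Proposition 4.1.** — *For $m=3$ and all positive $a_1,\dots,a_4,z_0,z_4$,*

$$
T\le\frac1{1-\rho}\le30\,T .
$$

*Moreover, for $x>0$ and $n\ge1$,*

$$
\|P^n(x,\cdot)-\Pi\|_{\rm TV}\le\bigg(\sqrt{\frac T{p(x)}}+\sqrt{\frac T{1-p(x)}}\bigg)\Big(1-\frac1{30T}\Big)^n . \tag{4.1}
$$

*Proof.* — The lower bound is (2.1) with the test function $\log X$. For the upper bound, (F2) and (2.2) give $K_\Lambda\le12\mu_2\operatorname{Var}(\log X)\le2\pi^2T$. Since $T\ge1$, inequality (2.4) yields

$$
\frac1{1-\rho}\le\big(1+\pi\sqrt2\big)^2T<30\,T .
$$

Finally, $\operatorname{Var}_\Pi F=T$, so (4.1) follows from Proposition 3.3. □

For $k=z_4/z_0\ge1$, the rate in Proposition 3.5 of H&K is

$$
\lambda_G=(a_2+a_3)\,E\bigg[\frac{k^2G+G'}{(kG+G')^2}\bigg],
$$

where $G$ and $G'$ are independent gamma variables with shapes $a_1+a_2$ and $a_3+a_4$ and unit rate. Whenever their proposition applies, Theorem 3.5(iii) shows that $\rho\le\lambda_G$. The rate in (4.1) may then be replaced by $\min\{\lambda_G,\,1-1/(30T)\}$. This is worth doing in their numerical example, where $a_i=i$, $k=2$, and $\lambda_G\le5/6$ is the smaller of the two.

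However, $\lambda_G$ can be uninformative when the chain is fast. With the same shapes $a_i=i$, dominated convergence gives $\lambda_G\to5E[1/G]=5/2$ as $k\to\infty$. By Remark 3.6, the true relaxation time remains bounded.

Formula (1.3) also identifies when extreme data really slow the sampler. Fix the shapes and let $k\to\infty$, so that $\vartheta\uparrow\min\{a_1,a_3\}$. If $a_1\ne a_3$, only one of the $b_i$ tends to zero. Every $d_j$ then stays bounded, and so does the relaxation time. If $a_1=a_3$, then $b_1=b_3\sim2/\log k$, and the relaxation time grows like $(\log k)^2$, up to factors depending on the shapes.
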